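# Privately Learning Half-spaces with $\tilde O(d^{1.5}\log^*|\mathcal X|)$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a proper, differentially private learner for half-spaces over a finite grid $\mathcal X^d$ that uses $\tilde O(d^{1.5}\log^*|\mathcal X|/(\alpha\epsilon))$ examples. This improves the bound $\tilde O(\min\{d^{2.5}\log^*|\mathcal X|,\ d^{2.5}+d^{1.5}2^{\log^*|\mathcal X|}\}/(\alpha\epsilon))$ of Karni and Tsfadia (2026). The learner recursively splits the problem into two problems on complementary subspaces. It finds each split by privately enclosing rescaled examples in ellipsoids.

**Keywords:** Differential Privacy, PAC Learning, Sample Complexity, Half-spaces

## 1. Introduction

A classifier trained on personal records can reveal those records. Differential privacy (Dwork et al., 2006) limits this by requiring that no single record has much effect on the output. Kasiviswanathan et al. (2011) combined it with PAC learning, which raises the question of how many extra examples privacy costs.

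For half-spaces over a grid $\mathcal X^d$, a non-private learner needs $\Theta(d)$ examples and a proper private learner needs $\Omega(d\log^*|\mathcal X|)$ (Bun et al., 2015). We prove the following upper bound.

**Main result (informal).** For $\epsilon,\delta,\alpha,\beta\in(0,1)$, there is a proper $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for half-spaces over $\mathcal X^d$ with sample complexity $\tilde O\big(d^{1.5}\log^*|\mathcal X|/(\alpha\epsilon)\big)$.

Huang et al. (2024) claimed the smaller bound $\tilde O(d\log^*|\mathcal X|)$, but Nissim et al. (2025, Appendix C) showed that their algorithm is not differentially private. We do not recover that claim: a factor $\sqrt d$ remains.

### 1.1. Related Work

#### 1.1.1. Privately Learning Thresholds

For $d=1$, Beimel et al. (2013) gave a learner using $2^{O(\log^*|\mathcal X|)}$ examples. Kaplan et al. (2020a) and Cohen et al. (2023) lowered this to $\tilde O(\log^*|\mathcal X|)$, nearly matching the lower bounds of Bun et al. (2015) and Alon et al. (2019).

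#### 1.1.2. Privately Learning Half-spaces

The table lists the bounds at constant accuracy and privacy, without logarithmic factors. We write $\ell=\log^*|\mathcal X|$.

| Work | Sample complexity |
|---|---|
| Beimel et al. (2019) | $d^{4.5}\,2^{O(\ell)}$ |
| Kaplan et al. (2020b) | $d^{2.5}\,2^{O(\ell)}$ |
| Nissim et al. (2025) | $d^{5.5}\,\ell$ |
| Karni and Tsfadia (2026) | $\min\{d^{2.5}\ell,\ d^{2.5}+d^{1.5}2^{\ell}\}$ |
| This paper | $d^{1.5}\,\ell$ |

The earlier learners fix one coordinate of the hypothesis at a time, so errors accumulate over $d$ steps. Our recursion has logarithmic depth. Its ellipsoid subroutine has up to about $d$ phases, but every phase preserves the same set of covered examples. The phases therefore cost only the factor $\sqrt d$ of privacy composition.

### 1.2. Other Related Works

Moran and Yan (2026) learn privately with a number of examples nearly linear in the Littlestone dimension, which for half-spaces is of order $d^2\log|\mathcal X|$. Dharangutte and Sanyal (2026) obtain lower bounds by packing thresholds.

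We use several known ideas.

- Sample-and-aggregate (Nissim et al., 2007) with an interior point as the aggregator follows Nissim et al. (2025).
- Hidden relabeling is due to Beimel et al. (2021). Karni and Tsfadia (2026) also use it to restore realizability.
- Lemma 3 is a form of target charging (Cohen and Lyu, 2023). Lemma 5(c) uses the moment method of Dwork et al. (2015).
- Our fixed points are regularized scatter estimators in the sense of Maronna (1976), and their contraction property is that of Lewis weights (Cohen and Peng, 2015).
- Brown et al. (2023) use bounded leverage to stabilize a covariance, and Alabi et al. (2023) release a covariance through Gaussian samples.
- Hopkins et al. (2020) reduce dimension using examples of small margin, in a non-private setting.

### 1.3. Organization

Section 2 collects the privacy tools. Section 3 constructs the ellipsoids, the split and the learner. Section 4 lists what remains open.

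## 2. Preliminaries

Let $B=d\ell/(\alpha\beta\delta)$, which we may assume exceeds a large constant, and let $\tau=2^{-\lceil\log^4B\rceil}$. All sample sizes and numbers of steps below are $B^{O(1)}$, apart from the final subsampling. We use the following conventions.

- A probability is *negligible* if it is at most $\tau B^{O(1)}$. "With high probability" means with probability $1-B^{-\omega(1)}$.
- The symbol $\lambda$ denotes a factor $(\log B)^{O(1)}$ that may differ between occurrences.
- We fix a sufficiently small $\eta=1/\lambda$. We then put $q=1/(\lambda\ell\sqrt d)$, choosing the exponent in this $\lambda$ last.
- A *pool* is a multiset of $n$ examples. A *block* consists of $m=\lceil qn\rceil$ uniform draws from a pool, with replacement.
- The working dimension is $r\le d+2$, and always $m\ge\lambda r$ for a sufficiently large $\lambda$.
- A number is *admissible* if it is at most $2^{\lambda}\log|\mathcal X|$. Its iterated logarithm is then at most $\lambda\ell$.

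Norms are always induced by inner products, and $N^*$ is the dual of $N$. We do not consider running time.

### 2.1. Private Learning

**Definition 1.** *Two laws $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. An algorithm is $(\epsilon,\delta)$-differentially private if its outputs are $(\epsilon,\delta)$-indistinguishable on any two inputs that differ in one entry. It is an $(\alpha,\beta)$-PAC learner if, on i.i.d. examples from any realizable distribution, it has error at most $\alpha$ with probability at least $1-\beta$. It is proper if it outputs a half-space.*

We write *$\epsilon$-private* and *$\epsilon$-indistinguishable* when the additive term is negligible.

**Lemma 2 (Subsampling; Bun et al., 2015; Balle et al., 2018).** *Let $A$ be $(\epsilon',\delta')$-differentially private on $k$ entries, and let $n\ge2k$. If $\epsilon'\le 1$, running $A$ on $k$ draws with replacement from $n$ entries is $(6k/n,O(\delta'))$-differentially private. For any $\epsilon'$, running it on $k$ draws without replacement is $(e^{\epsilon'}k/n,\delta')$-differentially private.*

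**Lemma 3 (Composition).** *Two processes generate transcripts step by step. Some partial transcripts are called good, and the first process stays good except with negligible probability. Suppose that after each good partial transcript:*

- *the two laws of the next step are $\epsilon_0$-indistinguishable;*
- *the first law gives a fixed symbol $\bot$ probability at least $1-\pi_i$, where $\pi_i=1$ is allowed.*

*Suppose also that $\sum_i\pi_i\le V$ along good transcripts, with $V\ge\log(1/\tau)$. If $\epsilon_0\sqrt{V\log(1/\tau)}$ is below a small absolute constant, the two transcripts are $\frac14$-indistinguishable.*

**Proof** Stop both processes when the transcript ceases to be good. After a negligible change in total variation, the likelihood ratio of each step lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$ (Dwork et al., 2010). At $\bot$ the ratio is then $1\pm O(\epsilon_0\pi_i)$, up to negligible terms.

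Under either process, the increments of the log-likelihood ratio are therefore bounded by $\epsilon_0$ and have conditional mean and variance $O(\epsilon_0^2\pi_i)$. By Freedman's inequality their sum lies in $[-\frac14,\frac14]$ except with negligible probability. So the stopped processes are indistinguishable, and the second is also stopped only with negligible probability. ■

Call a family of sets or labelings *simple* if its members are determined by $O(1)$ linear threshold tests in $O(r)$ fixed features of the example.

**Lemma 4 (Uniform convergence; Li et al., 2001).** *Let $\hat\mu$ be the empirical law of $n$ draws from $\mu$. Except with negligible probability, $|\hat\mu(Z)-\mu(Z)|\le\eta\mu(Z)+\lambda r/n$ for all $Z$ in a given simple family.*

To *relabel* a pool $S$ and a public set $\mathcal P$, we list the patterns that a simple family of labelings induces on $S\cup\mathcal P$. We draw one with probability proportional to $e^{-\mathrm{score}}$, where the score is a function of the label counts with sensitivity $O(1)$. Let $\vartheta$ be a labeling that induces the chosen pattern. The labeled $S$ and $\mathcal P$ are passed to an algorithm $A$, and only its output is released.

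**Lemma 5 (Relabeling).**

(a) *If $A$ is $O(1)$-private between neighboring pools labeled by members of the family, the whole procedure is $O(1)$-private.*

(b) *With high probability the chosen score is within $\lambda r$ of the minimum.*

(c) *Suppose $A$ is $O(1)$-private on all labeled pools. Suppose its output fails, in some fixed sense, on at most a fraction $\varphi\ge1/n$ of its input, except with negligible probability. If $S$ is i.i.d. from $\mu$, then with high probability the output fails on an $O(\varphi)$ fraction of $\mu$ labeled by $\vartheta$.*

**Proof** (a) Fix the labels of $\mathcal P$ and of the $n-1$ common entries. On either pool this partial pattern has between $1$ and $O(1)$ completions, whose scores differ by $O(1)$. Its probability thus changes by a constant factor. Given the partial pattern, the two inputs of $A$ are neighbors.

(b) There are only $B^{O(r)}$ patterns.

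(c) Let $g=\lceil\log^2B\rceil$. The $g$-th moment of the failure rate is the probability of failing on $g$ fresh examples labeled by $\vartheta$. As in (a), this is at most $e^{O(g)}$ times the corresponding probability when the pattern is drawn on all $n+g$ examples and $A$ receives the first $n$.

In that experiment the labeled examples are exchangeable. By group privacy we may give $A$ the last $n$ examples instead, at the cost of another factor $e^{O(g)}$. The moment is thus at most $e^{O(g)}(\varphi^g+\tau B^{O(1)})\le(O(\varphi))^g$. Apply Markov's inequality. ■

### 2.2. A Private Algorithm for the Interior Point Problem

**Lemma 6 (Cohen et al., 2023).** *For a finite ordered set $\mathcal Z$, there is an $(\epsilon,\delta)$-differentially private algorithm that takes $O\big(\epsilon^{-1}\log^*|\mathcal Z|\log^2\frac{\log^*|\mathcal Z|}{\beta\delta}\big)$ elements of $\mathcal Z$ and, with probability $1-\beta$, returns an element between their minimum and maximum.*

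If all inputs are equal, $O(\epsilon^{-1}\log\frac1{\beta\delta})$ of them suffice over any domain, by stability-based selection (Beimel et al., 2013). To *aggregate* a statistic, we evaluate it $\lambda\ell$ times on fresh blocks and apply one of these two algorithms with parameters $1,\tau,\tau$. Lemma 2 gives the following.

**Corollary 7.** *Aggregating a statistic of $\lambda$ blocks is $\epsilon_0$-private, where $\epsilon_0=\lambda\ell q$. Suppose that, except with negligible probability, the statistic either equals a fixed value or lies in a fixed interval of an ordered range of admissible size. Then so does the result.*

By the choice of $q$, Lemma 3 applies to this $\epsilon_0$ with $V=\lambda d$.

## 3. Privately Learning Half-spaces

Let $\mathcal X=\{x\in\mathbb Z:|x|\le X\}$. A labeled example $(\mathbf x,y)$ corresponds to the vector $a=y(\mathbf x,1)$, and we seek $w$ with $\langle a,w\rangle>0$ for most $a$. We first show how to release a norm in which most of the given vectors are short, while every $w$ that is bounded on those vectors has small dual norm.

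### 3.1. Enclosing Vectors of a Bounded Range

For $H\succ0$, put $|b|_H^2=b^\top H^{-1}b$ and $\chi_b(H)=\max(1,|b|_H^2)$. Let $\operatorname{dist}(H,H')$ be the least $t$ with $e^{-t}H\preceq H'\preceq e^tH$.

**Lemma 8 (Comparison).** *Let $\Phi$ be a continuous, monotone, bounded map on positive definite matrices. Suppose $\Phi\succeq F$ for some $F\succ0$, and $\Phi(tH)\prec t\Phi(H)$ for $t>1$. Then $\Phi$ has a unique fixed point $H^*$. Moreover, $H\preceq\Phi(H)$ implies $H\preceq H^*$, and $H\succeq\Phi(H)$ implies $H\succeq H^*$.*

**Proof** The iterates of $F$ increase to a fixed point. Suppose $H\preceq\Phi(H)$ and $H'\succeq\Phi(H')$, and let $t$ be least with $H\preceq tH'$. If $t>1$, then $H\preceq\Phi(tH')\prec tH'$, a contradiction. ■

For a finitely supported law $\nu$, a *floor* $F\succ0$ and $\kappa\ge1$, let $H_s$ be the fixed point of
$$\Phi_s(H)=e^s\Big(F+\kappa\,\mathbb E_{b\sim\nu}\frac{bb^\top}{\chi_b(H)}\Big).$$
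It increases with $s$. Taking the trace against $H_s^{-1}$ gives
$$\nu\{b:|b|_{H_s}>1\}\le e^{-s}r/\kappa.\tag{1}$$
We write $\hat H_s$ when $\nu$ is the empirical law of a sample.

**Lemma 9 (Rounding).** *For $\Delta\ge1$ there is a random map $R_\Delta$ with $\operatorname{dist}(R_\Delta(H),H)\le4r\Delta/\tau$. If $\operatorname{dist}(H,H')\le\Delta$, then $R_\Delta(H)=R_\Delta(H')$ except with negligible probability.*

**Proof** Let $\Gamma=\Delta/\tau$. We construct the map by induction on $r$, with $3^{-r}H\preceq R_\Delta(H)\preceq e^{4r\Gamma}H$. Write the quadratic form of $H$ as $(x+yg)^\top A(x+yg)+zy^2$, where $y$ is the last coordinate. Then:

1. Put $\tilde A=R_\Delta(A)$.
2. Obtain $\log\tilde z$ by rounding $\log z+(4r-2)\Gamma$ up to a randomly shifted grid of step $\Gamma$.
3. Obtain $\tilde g$ by rounding $g$ to a randomly shifted cubic grid with cell diameter $\sqrt{\tilde z}$, in coordinates orthonormal for $\tilde A$.

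Output the form given by $(\tilde A,\tilde g,\tilde z)$. Replacing $\tilde g$ by $g$ changes this form by a factor of at most $3$, so the claimed bounds hold.

For $H'$ we have $\operatorname{dist}(A,A')\le\Delta$ and $|\log z-\log z'|\le\Delta$. Evaluating both forms at $(-g',1)$ gives $(g-g')^\top A(g-g')\le e^{2\Delta}z$, and hence $(g-g')^\top\tilde A(g-g')\le e^{-\Gamma}\tilde z$. So each rounding separates $H$ from $H'$ with negligible probability. ■

Rounding alone is too coarse when one example can move $\hat H_s$ far. The next algorithm finds a nearby fixed point that is more stable.

**Algorithm 1: Anneal**

*Input:* vectors $b_1,\dots,b_k$ with $|b_i|_F^2\le e^W$; a level $|s|\le\frac12$; a weight $c=\kappa/k$; an exponent $p\in[1/W,\frac12]$.

1. Let $\bar t=\lceil\log_2(4pW/\eta)\rceil$, $\zeta_0=\eta/(8\bar t)$, and $u_i=1$ for all $i$.
2. For $t=0,\dots,\bar t$, with $p_t=2^{t-\bar t}p$:
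   - Let $\omega_i(H)=(\chi_{b_i}(H)/u_i)^{p_t}$, and let $X_t$ be the fixed point of
     $$\Psi_t(H)=e^s\Big(F+c\sum_i\omega_i(H)\frac{b_ib_i^\top}{\chi_{b_i}(H)}\Big).$$
   - Set $u_i\leftarrow\chi_{b_i}(X_t)\,e^{\zeta_i/p_t}$, with independent $\zeta_i\sim\mathcal N(0,\zeta_0^2/(2\ln(1/\tau)))$.

**Lemma 10.** *Suppose $\bar t\le\lambda$ and $c$ is a sufficiently small $1/\lambda$.*

(a) *Except with negligible probability, $|\log\omega_i(X_t)|\le\eta$ for all $i$ and $t$. Hence $\hat H_{s-\eta}\preceq X_t\preceq\hat H_{s+\eta}$.*

(b) *Releasing $R_{1/p}(X_{\bar t})$ is $1$-private.*

(c) *If $p=\frac12$ and $c\le1/(\lambda\sqrt r)$, a matrix within distance $O(1)$ of $X_{\bar t}$ can be released $1$-privately.*

**Proof** (a) The map $\Psi_t$ is monotone, and $\Psi_t(xH)\preceq x^{1-p_t}\Psi_t(H)$ for $x\ge1$. Lemma 8 therefore gives
$$\operatorname{dist}(H,X_t)\le\operatorname{dist}(H,\Psi_t(H))/p_t\quad\text{for every }H.\tag{2}$$
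Assume all $|\zeta_i|\le\zeta_0$, and let $\theta_t=\max_i|\log\omega_i(X_t)|$. Then $\theta_0\le2Wp_0\le\eta/2$.

In round $t+1$ the multipliers at $X_t$ are $e^{-2\zeta_i}$, so $\operatorname{dist}(X_t,\Psi_{t+1}(X_t))\le\theta_t+2\zeta_0$. By (2), $\theta_{t+1}\le\theta_t+4\zeta_0$. This proves the first claim, and Lemma 8 gives the second.

(b) We compare a run with the run in which $b_k$ is replaced by $0$. Two such comparisons cover any replacement. Fix the noises of index $k$, and take the values $u_i$ with $i<k$ as the transcript.

On a common transcript, let $X'$ and $X$ be the fixed points with and without $b_k$, and assume (a) for $X'$. The term of $b_k$ is at most $4cX'$. Hence $X\preceq X'$, and (2) gives $\operatorname{dist}(X,X')\le5c/p_t$. So the mean of $p_t\log u_i$ shifts by
$$\delta_i=p_t\log\frac{\chi_{b_i}(X)}{\chi_{b_i}(X')}\in[0,5c].$$
Each fixed point $H$ satisfies the trace identity
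$$e^{-s}r=\operatorname{tr}(H^{-1}F)+c\sum_i\omega_i(H)\min(1,|b_i|_H^2).$$
Every term on the right decreases as $H$ increases. Thus, from $X$ to $X'$, the summands with $i<k$ decrease by at most $\omega_k(X')\le2$ in total. A summand with $\delta_i>0$ decreases by at least $\omega_i(X)-\omega_i(X')\ge\delta_i/2$. Therefore $\sum\delta_i\le4$ and $\sum\delta_i^2\le20c$.

Each round is thus a Gaussian mechanism of sensitivity $\sqrt{20c}$, and Lemma 3 applies. On a common transcript the final roundings agree, by Lemma 9.

(c) With the final values $u_i$, the matrix $M=F+c\sum_ib_ib_i^\top/u_i$ is within distance $O(1)$ of $X_{\bar t}$. Release the empirical second moment of $k'=O(r+\log(1/\tau))$ draws from $\mathcal N(0,M)$. Except with negligible probability, it is within distance $O(1)$ of $M$.

On a common transcript, $b_k$ changes $M$ by a rank-one matrix that is at most $O(c)M$. The privacy loss of the draws is an affine function of a $\chi^2_{k'}$ variable. It is $O(k'c^2+c\sqrt{k'\log(1/\tau)})\le\frac14$ except with negligible probability. ■

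**Corollary 11.** *Let a pool $S$ and a public set $\mathcal P$ consist of vectors of length at most $e^L$, with $1\le L\le2^\lambda$. There is a $1$-private algorithm that, except with negligible probability, outputs a norm $N$ such that:*

- *$N(a)\le1$ on $\mathcal P$ and on all but an $O(r/m)$ fraction of $S$;*
- *$N^*(w)\le B^{O(1)}$ whenever $\|w\|\le e^L$ and $|\langle a,w\rangle|\le1$ on $S\cup\mathcal P$.*

**Proof** Apply Lemma 10(c) to all of $S$, with $c=q$, $s=0$ and $F=e^{-2L}I+\sum_{a\in\mathcal P}aa^\top$. For the released matrix $M$, let $N$ be a small constant multiple of $|\cdot|_M$. The first claim follows from (1) and $X_{\bar t}\succeq F$. The second follows from $X_{\bar t}\preceq F+2c\sum_{a\in S}aa^\top$. ■

### 3.2. Enclosing Vectors of an Arbitrary Range

We now allow any admissible $L$, and we let the scale of each vector depend on a second pool. The input consists of:

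- pools $S_1$ and $S_2$;
- a public set $\mathcal P$ with $|\mathcal P|\le\lambda d$;
- a fixed function $y(a,T)\in[-L,L]\cap\mathbb Z$ of a vector $a$ and a block $T$.

The vectors in $S_2\cup\mathcal P$ have length at most $e^L$. Let $v(a)$ be the lower median of $y(a,T)$ over blocks $T$ of $S_1$. Put
$$\Delta_*=\tau^{-10\lceil\log_2(2d+4)\rceil},\qquad\rho=2\Delta_*/\tau^2\le2^\lambda.$$

Let $\kappa=m/\lambda$ and $J=\lceil\eta^{-1}\ln(1/\tau)\rceil$. For $0\le j\le J+1$, let $v_j(a)$ be the $(\frac12-\frac j{4J})$-quantile of $y(a,T)$. Define $\nu$ as the law of $e^{-v_j(a)}a$, where $a$ is uniform in $S_2$ and $j\in\{1,\dots,J\}$ has probability proportional to $e^{-\eta j}$.

An empirical quantile over $\lambda$ blocks gives an estimate of $v_j(a)$ in $[v_{j+1}(a),v_{j-1}(a)]$, except with negligible probability. This remains true for blocks of a neighbor of $S_1$, since the law of a block changes by only $O(q)$ in total variation.

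A *sample* consists of $m$ draws $(a,j)$, each scaled by such an estimate. In a *rough* sample all estimates use the same $\lambda$ blocks. In a *private* sample each estimate is obtained by its own aggregation.

The algorithm transforms vectors by linear maps and truncations. Each transformation sends a ray into a ray, monotonically in length. We apply the transformations both to $\nu$ and to all later samples.

**Lemma 12.** *Fix such a transformation, a floor, and $|s|\le\frac12$. For either kind of sample, $H_{s-5\eta}\preceq\hat H_s\preceq H_{s+5\eta}$ except with negligible probability.*

**Proof** Let $H$ be one of $H_{s\pm5\eta}$. The matrix $bb^\top/\chi_b(H)$ is at most $H$ and increases with the length of $b$. So each sampled term lies between the terms obtained from $v_{j-1}$ and $v_{j+1}$, and these bounds are i.i.d. across draws.

Shifting $j$ by one changes the weights by a factor $e^{\pm\eta}$, and the last weight is at most $\tau$. Hence the upper bound has mean at most $e^\eta$ times the mean under $\nu$, and the lower bound has mean at least $e^{-\eta}$ times it, up to $O(\tau)H$.

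Since $m/\kappa=\lambda$, the matrix Bernstein inequality (Tropp, 2012) shows that the sample version of $\Phi_{s\pm5\eta}(H)$ is within distance $5\eta$ of $H$. Apply Lemma 8. ■

Let $k(H,H';t)$ be the largest dimension of a subspace on which $H'\succeq e^tH$ as quadratic forms. In the algorithm, hats refer to rough samples.

**Algorithm 2: Enclose**

Aggregate an estimate $\hat v(a)$ of $v_1(a)$ for each $a\in\mathcal P$. Set $F=e^{-2L}I+\sum_{a\in\mathcal P}e^{-2\hat v(a)}aa^\top$. Repeat the following phase until no dimension is left.

1. Aggregate $\lceil\operatorname{dist}(\hat H_{-10\eta},\hat H_{10\eta})\rceil$ to get $\Delta$. Put $W=\Delta/\tau^2$.
2. Draw $R_\Delta$ publicly, and aggregate $R_\Delta(\hat H_0)$ to get $G$. If $\Delta\le\Delta_*$, set $A^-=A^+=e^WG$ and go to step 6.
3. For steps 4 and 5 only, replace $b$ by $b/\sqrt{\chi_b(e^WG)}$ and $F$ by $F+e^{-W}G$. Primes refer to this instance. Put $s_j=20j\eta$ and $\Delta_j=\tau^{3j}\Delta$.
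4. For $1\le j\le2\log_2r+3$, aggregate $k(\hat H'_{-s_j-10\eta},\hat H'_{s_j+10\eta};\Delta_j)$ to get $\hat k_j$. Choose $j$ with $\hat k_{j+1}\le2\hat k_{j-1}$.
5. Run Anneal on private samples, at the levels $\pm(s_j+10\eta)$ and with $p=1/(\tau^2\Delta_j)$. For the resulting matrices $X^\pm$, release $A^\pm=e^{\mp\Delta_j/4}R_{1/p}(X^\pm)$.
6. Choose coordinates in which $A^-=I$ and $A^+$ is diagonal. Let $E=\{i:A^+_{ii}\ge1\}$. Replace $b$ by $b_{E^c}/\max(1,\|b_E\|)$, and replace $F$ by its block on $E^c$.

Output $N(b)^2=\frac1{er}\sum_{\text{phases}}\|b_E\|^2$. Here $r$ is the initial dimension, and $b$ passes through the linear maps only.

**Theorem 13.** *Algorithm 2 is $1$-private with respect to each pool. Except with negligible probability:*

(a) *$N(a)\le e^{v(a)}$ on $\mathcal P$ and on all but a $\lambda r/m$ fraction of $S_2$. Also $N(a)\le e^L\|a\|$ for all $a$.*

(b) *If $\|w\|\le e^L$ and $|\langle a,w\rangle|\le e^{y(a,T)}$ for all $a\in S_2\cup\mathcal P$ and all blocks $T$ of $S_1$, then $N^*(w)\le e^\rho$.*

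**Proof**

*Progress.* By Lemma 12,
$$\operatorname{dist}(H_{-5\eta},H_{5\eta})\le\Delta\le\operatorname{dist}(H_{-15\eta},H_{15\eta})+1.\tag{3}$$
The range in step 1 is admissible, because $|b|_F$ never increases. Each $\hat H_0$ is within distance $\Delta$ of $H_0$. So $G=R_\Delta(H_0)$ and $\operatorname{dist}(G,H_0)\le W/2$.

Suppose $\Delta>\Delta_*$. The definition of the primed instance gives
$$\Phi'_s(H)\succeq\Phi_s(H)\ \text{ if }H\preceq e^{W/4}H_0,\qquad\Phi'_s(H)\preceq\Phi_s(H)+\tfrac\eta2H\ \text{ if }H\succeq e^{-W/4}H_0.\tag{4}$$
By Lemma 8, $H_{-1}\preceq H'_s\preceq H_1$ for $|s|\le\frac12$, and $H'_{-s_1}\preceq H_0\preceq H'_{s_1}$.

If $\operatorname{dist}(H'_{-s_1},H'_{s_1})\le\Delta/4$, then (4) applies to both matrices. It gives $H'_{-s_1}\preceq H_{-15\eta}\preceq H_{15\eta}\preceq H'_{s_1}$, contradicting (3). Hence the numbers $k_j=k(H'_{-s_j},H'_{s_j};\Delta_j)$ satisfy $1\le k_1\le k_2\le\dots\le r$.

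Lemma 12 gives $k_j\le\hat k_j\le k_{j+1}$. So the index in step 4 exists, and it satisfies $k_{j+1}\le2k_j$.

Write $H^\pm=H'_{\pm s_{j+1}}$. By Lemmas 10 and 12, all fixed points computed in step 5 lie between $H^-$ and $H^+$. They also give $X^-\preceq H'_{-s_j}$ and $X^+\succeq H'_{s_j}$. Rounding moves a matrix by at most $\Delta_j/4$. Therefore
$$H_{-1}\preceq A^-,\qquad A^+\preceq H_1,\qquad|E|\ge k_j\ge k_{j+1}/2.\tag{5}$$

If instead $\Delta\le\Delta_*$, the phase is the last one, and $H_{-1}\preceq A^-=A^+\preceq e^{2W}H_1$. In particular there are at most $r$ phases.

*Part (a).* Let $K$ be the matrix $H_{-1}$ of the first phase. Carry it through step 6 by taking its block $K'$ on $E^c$. We claim that $K\preceq\Phi_{-1}(K)$ in every phase.

If this holds in one phase, then $K\preceq H_{-1}\preceq A^-=I$. So $|b|_K$ is at least both $\|b_E\|$ and $|b_{E^c}|_{K'}$. The term of the transformed vector is then
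$$\frac{b_{E^c}b_{E^c}^\top}{\max(1,\|b_E\|^2,|b_{E^c}|_{K'}^2)}\succeq\frac{b_{E^c}b_{E^c}^\top}{\chi_b(K)},$$
which proves the claim for the next phase.

It follows that $N(b)^2\le|b|_K^2/e\le|b|_F^2$ for the initial $K$ and $F$. Part (a) now follows from (1) and $v_j\le v$.

*Part (b).* Transform $w$ dually, keeping $w_{E^c}$ after each phase. Let $M$ be the larger of $w^\top Fw$ and the maximum of $\langle b,w\rangle^2$ over the support of $\nu$. Initially $M\le1+|\mathcal P|$. By (5),
$$\|w_E\|^2\le w^\top A^+w\le e(1+\kappa)M,$$
with an extra factor $e^{2W}\le e^{\rho}$ if $\Delta\le\Delta_*$.

Because of the truncation in step 6, and because $F\preceq eI$, the next value of $M$ is $O(M+\|w_E\|^2)=O(\kappa M)$. Hence $N^*(w)^2=er\sum\|w_E\|^2\le B^{O(r)}e^\rho\le e^{2\rho}$.

*Privacy for $S_2$.* There are $\lambda d$ aggregations and at most $2r$ runs of Anneal. Each is $\epsilon_0$-private, by Corollary 7 or by Lemmas 2 and 10(b). Apply Lemma 3.

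*Privacy for $S_1$.* The private samples use too many aggregations to pay for all of them. We show that only $\lambda r$ of the draws matter. Fix two neighboring pools, and define $\nu$ and $H^\pm$ from the first. Call a transcript good if the conclusions above hold.

Call a vector $b$ in step 5 *relevant* if $\chi_b(H^-)>e^{\Delta_{j+1}+1}\chi_b(H^+)$. Choose coordinates in which $H^-=I$ and $H^+$ is diagonal. A relevant $b$ has $\|b\|>1$, and at least half of $\|b\|^2$ lies in the $k_{j+1}$ coordinates where $H^+\ge e^{\Delta_{j+1}}$. As in Lemma 12, a draw satisfies $\kappa\,\mathbb E[bb^\top/\chi_b(H^-)]\preceq O(1)I$. So a draw is relevant with probability $O(k_{j+1}/\kappa)$.

Consider a simulator that runs Anneal on the relevant draws alone, with $e^sF$ replaced by $H^-$. Suppose the simulator and the real run hold the same $u_i$ for the relevant draws. Let $\Psi$ be the sum of the relevant terms. The two fixed points satisfy
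$$Y=\Psi(Y)+H^-,\qquad X=\Psi(X)+Z,$$
where $Z$ collects the floor and the remaining terms.

Under either pool $H^-\preceq X\preceq H^+$, so $Z\preceq O(\kappa e^{\Delta_{j+1}})H^-$. Recall that $\Psi(xH)\preceq x^{1-p_t}\Psi(H)$, and note that $x-x^{1-p_t}\ge xp_t/2$ for $x\ge e$. So for some $x=O(\kappa e^{\Delta_{j+1}}/p_t)$,
$$\Psi(xX)+H^-\preceq xX,\qquad\Psi(xY)+Z\preceq xY.$$
Lemma 8 gives $\operatorname{dist}(X,Y)\le\log x$.

We have $p\Delta_{j+1}=\tau$, and $p\le\tau^2$ because $\Delta>\Delta_*$. Thus $p_t\log x=O(\tau)$. The Gaussian updates of the relevant draws can therefore be coupled in every round, and the final roundings agree, except with negligible probability.

So under either pool, step 5 is, up to negligible error, the same randomized function of the list of draws with every irrelevant draw replaced by $\bot$. Each entry of this list is $\epsilon_0$-private. By (5), the probabilities of entries other than $\bot$ sum, over all phases, to
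$$O(m/\kappa)\sum_{\text{phases}}k_{j+1}\le\lambda r.$$
Lemma 3 with $V=\lambda d$ completes the proof. ■

Parts (a) and (b) imply $e^{-2L-\rho}\|a\|\le N(a)\le e^L\|a\|$. Ranges therefore stay admissible through $\lambda$ successive calls.

### 3.3. Splitting a Learning Problem

**Definition 14 (Instance).** *An instance consists of a law $\mu$ on unit vectors of $\mathbb R^r$, a public set $\mathcal P$ of at most $\lambda d$ unit vectors, and an admissible integer $L$.*

- *A vector $w\ne0$ fits $a$ if $\langle a,w\rangle\ge e^{-L}\|w\|$. A hypothesis is a vector that fits all of $\mathcal P$.*
- *The noise $\xi$ is the least $\mu$-mass that a hypothesis fails to fit.*
- *A solution is a vector $u$ with $\langle a,u\rangle>0$ on $\mathcal P$. Its error is $\mu\{a:\langle a,u\rangle\le0\}$.*

In this subsection, accuracy statements assume that the pools are i.i.d. from $\mu$. Privacy holds for all pools. A procedure gives up if it has to choose from an empty family. Put $c_0=10^{-5}$ and $D_0=100\rho/\tau$.

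The split comes from two vectors, each of which dominates the other on part of the data. Given an integer $D\ge D_0$, let $\gamma=\tau D$ and $L'=(L+D)/\tau^2$. For a pair $(w,w')$ of vectors of length at most $e^{L'}$, define two types of examples.

| Type of $a$ | Condition | $\mathrm{lo}(a)$ | $\mathrm{hi}(a)$ |
|---|---|---|---|
| 1 | $\langle a,w'\rangle\ge e^\gamma\langle a,w\rangle>0$ | $e^\gamma\langle a,w\rangle$ | $\langle a,w'\rangle$ |
| 2 | $\langle a,w\rangle\ge e^\gamma\langle a,w'\rangle>0$ | $\langle a,w\rangle$ | $\langle a,w\rangle$ |

Given norms $N_1,N_2$, we say that $a$ is *served at width* $\Delta$ if it has a type $t$ and
$$\mathrm{lo}(a)\le e^\Delta N_t(a),\qquad\mathrm{hi}(a)\ge e^{-\Delta}N_t(a).$$
The pair is *valid* if all of $\mathcal P$ is served. Its *loss at target* $\theta$ is
$$\mu(\text{not served})+\sum_{t=1,2}\big(\theta-\mu(\text{type }t)\big)_+,$$
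where the term $t=1$ is omitted if $D=D_0$.

**Lemma 15.** *There is an $O(1)$-private algorithm on two pools that outputs $D\le\max(L,D_0)$ and a norm $N$. If $\xi\le c_0$, then with high probability some valid pair has loss at most $(1+O(\eta))\xi+\lambda r/m$, for $N_1=N_2=N$, width $12D/\tau$ and target $10^{-3}$.*

**Proof**

*Cleaning.* Relabel the first pool by whether a hypothesis fits each example, with the number of misfits as the score. Replace the misfits by $0$, and call the result $S_1$. Let $\operatorname{err}(w)$ be the fraction of $S_1$ that is nonzero and not fitted by $w$. Choose, as a function of $S_1$, a unit hypothesis $w_0$ with $\operatorname{err}(w_0)=0$.

For a block $T$, let $K_T$ be the convex cone of hypotheses that fit its nonzero entries. By Lemma 4, all of them have error at most $\lambda r/m$. Let $\alpha_1=\lambda r/m$ be $2\log_2(1/\tau)$ times this bound.

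*Choosing $D$.* The *log-ratio* of $w'$ to $w$ at $a$ is $\log(\langle a,w'\rangle/\langle a,w\rangle)$, defined when both fit $a$. Call $w,w'$ *$(D,\theta)$-close* if the log-ratio is within $D$ of a constant on at least a $1-\theta$ fraction of $S_1$.

Let $D(x,\theta)$ be the least positive integer $D$ for which any two hypotheses of error at most $x$ are $(D,\theta)$-close. It lies in $\{1,\dots,L,\infty\}$. Aggregate the value of $D(2\alpha_1,1/40)$ computed on a block. By Lemma 4, the result lies between $D(\alpha_1,1/20)$ and $D(4\alpha_1,1/80)$. Give up if it is infinite. Otherwise let $D$ be its maximum with $D_0$.

*Computing $N$.* Call $w$ *aligned* if its log-ratio to $w_0$ lies in $[-D,D]$ on $19/20$ of $S_1$. Every hypothesis of error at most $\alpha_1$ has an aligned multiple, and aligned vectors have length at most $e^{L+D}$. Put
$$x(a,T)=\log\sup\{|\langle a,w\rangle|:w\in K_T\text{ aligned}\}.$$
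Draw a secret $\Theta$ uniformly from $[0,\lceil1+L/D\rceil D/\tau]$. Let $y(a,T)$ be $x(a,T)+\Theta$, rounded up to a multiple of $D/\tau$ and clipped to $[-L',L']$. Run Enclose with this $y$, with range $L'$, and with the second pool as $S_2$.

*Privacy.* Theorem 13 covers $S_2$. For the first pool, Lemma 5(a) reduces the claim to two neighboring cleaned pools. The only difficulty is that $y$ depends on the pool.

The choice of $D$ is private, so we may assume that its guarantee holds for both pools. The vector $w_0'$ of the second pool has error at most $1/n$ on the first. It is therefore $(D,1/20)$-close to $w_0$, with a constant $t_0$ satisfying $|t_0|\le L+D$.

Suppose $e^tw$ is aligned for the first pool and $e^{t'}w$ for the second. Evaluating the three closeness relations at a common example gives $|t'-t-t_0|\le3D$. Hence $|x'(a,T)-x(a,T)-t_0|\le3D$ for all but a negligible fraction of blocks, where $x'$ is the function for the second pool.

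Couple the offsets by $\Theta'=\Theta-t_0$, which fails with probability at most $\tau$. The queried pairs $(a,T)$ are drawn independently of $\Theta$, and each is rounded differently with probability $O(\tau)$. So both runs use the same function $y$, up to negligible error, and Theorem 13 applies.

*A hypothesis with large margins.* Assume $\xi\le c_0$. By Lemmas 4 and 5(b), the fraction of zeros in $S_1$ is at most $(1+O(\eta))\xi+\lambda r/n$. In particular $D$ is finite.

Draw $\log_2(1/\tau)$ blocks. For each block $T$, choose at most $r$ aligned vectors of $K_T$ of nearly maximal volume, so that they span all aligned vectors of $K_T$ with coefficients in $[-2,2]$. Let $w_1$ be the sum of all chosen vectors, with independent coefficients uniform in $[0,1]$. Put $\Gamma=2D/\tau$.

Every partial sum has error at most $\alpha_1$, so it is $(D,1/20)$-close to $w_0$ with some constant $t_i$. Evaluating at a common example gives $t_i\le\max(t_{i-1},0)+2D+1$. So the log-ratio of $w_1$ to $w_0$ is at most $\Gamma$ on $19/20$ of $S_1$.

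Fix an $a$ that $w_0$ fits. Except with probability $O(\tau)$, some drawn block has $y(a,T)\ge v(a)$, and for that block $|\langle a,w_1\rangle|\ge\tau e^{x(a,T)}/(2r)$. We can therefore fix $w_1$ so that $e^\Theta|\langle a,w_1\rangle|\ge e^{v(a)-\Gamma}$ on $\mathcal P$ and on all but a negligible mass of such $a$.

Now apply Theorem 13, and Lemma 5(c) with a trivial labeling of $S_2$. They give
$$e^\Theta\langle a,w_0\rangle\le e^\rho N(a),\qquad e^\Theta\langle a,w_1\rangle\ge e^{-\Gamma}N(a)\tag{6}$$
on $\mathcal P$, and on all but mass $\lambda r/m$ of the vectors fitted by both $w_0$ and $w_1$.

*The pair.* Let $Z\subseteq S_1$ be the set where the log-ratio of $w_1$ to $w_0$ exceeds $3\Gamma$. If $D=D_0$ or $|Z|\ge n/800$, put $w_2=e^{-2\Gamma}w_1$.

Otherwise, some two hypotheses of error at most $4\alpha_1$ are not $(D-1,1/80)$-close. One of them, $u$, is not $((D-1)/2,1/160)$-close to $w_0$. Its log-ratio to $w_0$ is undefined on at most $1/1000$ of $S_1$. After rescaling $u$, the log-ratio is thus at most $-D/3$ on $1/400$ of $S_1$, and at least $D/3$ on another $1/400$. In this case put $w_2=u+e^{-4\Gamma}w_1$.

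In both cases take $w=e^\Theta w_0$ and $w'=e^{\Theta+t}w_2$, with $|t|\le D/4$. Both have length at most $e^{L'}$. Type 2 covers at least $1/900$ of $S_1$, and so does type 1 if $D>D_0$.

A vector fitted by $w_0$, $w_1$ and (when used) $u$ lacks a type for only an $O(\tau)$ fraction of the values of $t$. Choose $t$ so that this happens nowhere on $\mathcal P$ and only on negligible mass. Such a vector is served at width $6\Gamma$ whenever it has a type and satisfies (6). Lemma 4 transfers the counts from the first pool to $\mu$. ■

**Lemma 16 (Halving the width).** *Suppose a valid pair has loss at most $x$ at width $\Delta$ and target $\theta$. From one pool we can compute new norms $N_1,N_2$, $O(1)$-privately, with the following property. With high probability, some valid pair has loss at most $(1+O(\eta))x+\lambda r/m$ at width $\max(\Delta/2,\rho)$ and target $\theta-4\eta$, and satisfies*
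$$N_2^*(w)\le e^\rho,\qquad N_2^*(w')\le e^{\rho-\gamma},\qquad N_1^*(w)\le e^{\rho-\gamma}.\tag{7}$$

**Proof** A valid pair labels $a$ by its type, by whether it is served, and, if it is served, by the least
$$z(a)\in\{e^{-\Delta/2},1,e^{\Delta/2},e^\Delta\}\cdot N_t(a)$$
with $z(a)\ge\mathrm{lo}(a)$. This choice gives $z(a)\le e^{\Delta/2}\mathrm{hi}(a)$.

These labelings form a simple family. Relabel with score equal to $n$ times the empirical loss at target $\theta-2\eta$. By Lemmas 4 and 5(b), the chosen pair has loss at most $(1+O(\eta))x+\lambda r/n$ at target $\theta-4\eta$.

For each type $t$, run Enclose with $y\equiv0$ on the vectors $a/z(a)$, for the served $a$ of type $t$ in the pool and in $\mathcal P$. Replace the other pool entries by $0$, and use a range of at least $L'+\gamma$. The output is the new $N_t$.

Theorem 13(b) applies to $w$ and $e^\gamma w'$ for type 2, and to $e^\gamma w$ for type 1. This gives (7), and hence $\mathrm{lo}(a)\le e^\rho N_t(a)$ for every $a$ of type $t$.

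By Theorem 13(a) and Lemma 5(c), $N_t(a)\le z(a)$ on $\mathcal P$ and on all but mass $\lambda r/m$ of the served vectors. These vectors are served at the new width. Privacy follows from Lemma 5(a). ■

Call an instance a *leaf* if $L\le3\rho$.

**Lemma 17.** *From $\lambda$ pools, each used $O(1)$-privately, we can solve a leaf with $\xi\le c_0$. With high probability the error is $O(\xi)+\lambda r/m$.*

**Proof** We repeat the proof of Lemma 16 with a single vector $w$ of length at most $1$ and a single norm $N$. Now $a$ is served if $e^{-\Delta}N(a)\le\langle a,w\rangle\le e^\Delta N(a)$, and the loss is the mass not served. Start with the Euclidean norm and $\Delta=L$.

All ranges are at most $2^\lambda$, so we can use Corollary 11 in place of Theorem 13. After $O(\log L)=\lambda$ rounds the width is $O(\log B)$. Then $\langle a,w\rangle\ge B^{-O(1)}N(a)N^*(w)$ on $\mathcal P$ and on all but mass $O(\xi)+\lambda r/m$.

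A net of the unit sphere of $N^*$, of size $B^{O(r)}$, therefore contains a solution with this error. On a final pool, choose among the solutions in the net by the exponential mechanism. ■

**Lemma 18 (Split).** *From $\lambda$ pools, each used $O(1)$-privately, we can compute a decomposition $\mathbb R^r=V_1\oplus V_2$ and two child instances, of dimensions $\dim V_t+1$. A public rule maps each example to an example of one child.*

(a) *Any solutions of the two children combine publicly into a solution of the parent. It is correct on every example whose image is classified correctly.*

(b) *Let $\xi\le c_0$. With high probability both children have hypotheses, and their masses $\pi_t$ and noises $\xi_t$ satisfy*
$$\pi_1\xi_1+\pi_2\xi_2\le(1+O(\eta\log(1/\tau)))\xi+\lambda r/m.$$
*Moreover, a child that is not a leaf has $\pi_t\le1-c_0$ and $2\le\dim V_t\le r-1$.*

**Proof** Apply Lemma 15. Then apply Lemma 16 until the width is at most $\sigma=\gamma/100$. Since $\sigma\ge\rho$, this takes $O(\log(1/\tau))$ rounds.

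Choose a basis that is orthonormal for $N_2^*$ and orthogonal for $N_1^*$. Let $V_2$ be spanned by the basis vectors with $N_1^*\le1$, and $V_1$ by the others. Then $N_1^*\le N_2^*$ on $V_2$, and $N_2^*\le N_1^*$ on $V_1$.

Send $a$ to the child $t$ with the smaller $N_t(a)$. The unknown of that child is $(u,z)\in V_t\times\mathbb R$. The image of $a$ is the unit normal of the constraint
$$\langle a,u\rangle>\phi_tN_t(a)\,z,\qquad\phi_1=e^{3\gamma/4},\quad\phi_2=e^{-\gamma/4}.$$
The public set of the child consists of the images of its share of $\mathcal P$, together with the constraints $z>0$ and $z>\pm u_i$.

(a) Scale the two solutions to $(u^{(1)},1)$ and $(u^{(2)},1)$, so that $N_2^*(u^{(t)})\le\sqrt r$. Return $u=u^{(2)}+e^{-\gamma/2}u^{(1)}$. If the image of $a$ is satisfied in child 2, then
$$\langle a,u\rangle\ge(e^{-\gamma/4}-\sqrt re^{-\gamma/2})N_2(a)>0.$$
If it is satisfied in child 1, then $N_1^*(u^{(2)})\le\sqrt r$ gives $\langle a,u\rangle\ge(e^{\gamma/4}-\sqrt r)N_1(a)>0$. This covers $\mathcal P$ as well.

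(b) Let $(w,w')$ be the final pair. By (7), a served vector of type $t$ has $N_t(a)\le e^{2\sigma-\gamma}N_{3-t}(a)$, so it is sent to child $t$.

Let $w^{(2)}$ be the $V_2$-part of $w$, and let $w^{(1)}$ be the $V_1$-part of $w'$. By (7),
$$N_2^*(w-w^{(2)})\le N_1^*(w)\le e^{\sigma-\gamma},\qquad N_1^*(w'-w^{(1)})\le N_2^*(w')\le e^{\sigma-\gamma}.$$
So every served $a$ of type $t$ has $\langle a,w^{(t)}\rangle\ge\frac12e^{-\sigma}N_t(a)$.

Consider the vectors $(w^{(2)},2e^\sigma)$ and $(w^{(1)},2e^{\sigma-\gamma})$. Both have $|u_i|\le z/2$. Each satisfies the images of the served vectors of its child with slack $\frac14e^{-\sigma}N_t(a)$. They therefore fit these images when the children are given the ranges
$$L_2=\lceil3\sigma\rceil,\qquad L_1=\Big\lceil3\sigma+\gamma+\max_{a\neq0}\big|\log\big(N_2(a)/N_1(a)\big)\big|\Big\rceil.$$
If $\dim V_t\le1$, we take $L_t=3$ instead, which makes the child a leaf. In dimension one, one of the vectors $(\pm\frac34,1)$ fits the same images. In dimension zero there is no served vector of type $t$.

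Thus $\pi_1\xi_1+\pi_2\xi_2$ is at most the final loss, which gives the stated bound. That loss is at most $3c_0$, at a target of at least $1/2000$. So served vectors of type 2 have mass at least $c_0$, and $V_2\ne0$. If $D>D_0$, the same holds for type 1. If $D=D_0$, then $\sigma=\rho$ and child 2 is a leaf. ■

### 3.4. Learning Half-spaces in High Dimensions

The root instance consists of the normalized vectors $y(\mathbf x,1)\in\mathbb R^{d+1}$, with $\mathcal P=\emptyset$. The labels of the target on the grid define a strictly feasible system with integer coefficients. By Cramer's rule, the root has noise $0$ for some $L=O(d\log(d|\mathcal X|))$.

**Algorithm 3: LearnHalfspace**

Let $h=\lceil c_0^{-1}\ln(30d/\alpha)\rceil$ and $n_0=\lambda d/(q\alpha)$. Reserve $\lambda$ disjoint batches of $n_0$ examples for each depth. Process each node as follows, starting at the root.

1. Count the examples of one batch that reach the node, and add $\mathrm{Lap}(1)$ noise. Let $n$ be half the result, rounded down. Give up if $qn<\lambda r$ or if the depth is $h$.
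2. From each other batch, take the first $n$ examples that reach the node as a pool. Pad with a fixed vector if necessary.
3. At a leaf, apply Lemma 17.
4. Otherwise apply Lemma 18. Give up if a child has no solution, or if a child that is not a leaf has $V_t=\mathbb R^r$. If neither happens, process both children and combine their solutions.

A node that gives up returns an arbitrary solution, which depends only on its public set $\mathcal P$.

**Theorem 19.** *For all $\epsilon,\delta,\alpha,\beta\in(0,1)$, there is a proper $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for half-spaces over $\mathcal X^d$ with sample complexity*
$$\frac{d^{1.5}\log^*|\mathcal X|}{\alpha\epsilon}\cdot\log^{O(1)}\Big(\frac{d\log^*|\mathcal X|}{\alpha\beta\delta}\Big).$$

**Proof**

*Privacy.* Each example belongs to one batch. Replacing it changes at most two counts, or at most two pools by one entry each. Each count or pool is used by a single $O(1)$-private step, so Algorithm 3 is $O(1)$-private.

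We run Algorithm 3 on a random subset of a sample that is $O(1/\epsilon)$ times larger. By Lemma 2 this is $(\epsilon,\delta)$-differentially private. The total size is $\lambda n_0/\epsilon=\lambda d^{1.5}\ell/(\alpha\epsilon)$.

*Size of the tree.* Consider the nodes at one depth that are not leaves. The sum of $r-2$ over these nodes does not increase with the depth, and below the root each of them has $r\ge3$. So the dimensions of all nodes at one depth sum to at most $5d$. Each level adds $O(d)$ vectors to a public set, so $|\mathcal P|=O(dh)$. All ranges remain admissible.

*Accuracy.* Let $\pi_v$ be the probability that an example reaches node $v$, and let $r_v$ and $\xi_v$ be the dimension and noise of that node. Put $\varepsilon_v=\lambda r_v/(qn_0)$. By the choice of $n_0$, the sum of all $\varepsilon_v$ is at most a small constant times $c_0\alpha$.

With high probability, a node that gives up for lack of examples has $\pi_v\le\varepsilon_v$. At every other node the pools are i.i.d. and $n\ge\pi_vn_0/4$, so $\pi_v\lambda r_v/m\le\varepsilon_v$.

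Cut each branch at the first node that is a leaf, gives up in step 1, or has noise above $c_0$. Lemma 18(b) applies above the cut. Since $h\eta\log(1/\tau)$ is small, it gives
$$\sum_{v\in\text{cut}}\pi_v\xi_v\le2\sum_v\varepsilon_v.$$
Every node returns a solution. By Lemma 18(a), the final error is therefore at most the sum over the cut of $\pi_v$ times the error at $v$. A node $v$ of the cut contributes:

- at most $\pi_v\le\pi_v\xi_v/c_0$, if $\xi_v>c_0$;
- at most $\varepsilon_v$, if it lacks examples;
- at most $(1-c_0)^{h-1}\le\alpha/(15d)$, if it has depth $h$;
- $O(\pi_v\xi_v)+\varepsilon_v$ otherwise, by Lemma 17.

There are at most $5d$ nodes at depth $h$, so the total is at most $\alpha$. The failure probability is $B^{-\omega(1)}\le\beta$. ■

Running this learner on draws with replacement from a given sample, and applying Lemma 2, gives the empirical version studied by Huang et al. (2024).

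**Corollary 20.** *With a sample of the size stated in Theorem 19, there is an $(\epsilon,\delta)$-differentially private algorithm that, on every realizable input, outputs a half-space of empirical error at most $\alpha$ with probability at least $1-\beta$.*

## 4. Conclusion

Half-spaces over $\mathcal X^d$ can be learned properly and privately from $\tilde O(d^{1.5}\log^*|\mathcal X|/(\alpha\epsilon))$ examples. This is a factor $d$ below the bound of Karni and Tsfadia (2026) with the same dependence on the grid.

A factor $\sqrt d$ still separates our bound from the lower bound. It comes from composing the phases of Algorithm 2 and from releasing a full matrix in Corollary 11. Whether it can be removed is open. The learner is also not efficient, since it enumerates labelings.
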